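# STDP and homeostatic plasticity as a gradient descent: a short proof through the product rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Galtier and Wainrib showed that spike-timing dependent plasticity (STDP), together with a homeostatic term, makes a recurrent network descend the gradient of a prediction cost when its stimulus is slow. Their argument uses Fourier identities, the periodic averaging theorem and the Krasovskii–LaSalle principle. This note gives a self-contained proof that needs none of the three. The product rule identifies the STDP term, and a contraction estimate over one period gives both averaging and stability. The averaging error is bounded uniformly in time, and the distance to the exact gradient is of second order in the speed of the stimulus.

## 1 Introduction

A network can anticipate a stimulus once its connections encode the law that generates it. [Galtier and Wainrib, 2013], called GW below, proposed a way for synapses to reach such a state. Their rule combines STDP with homeostatic plasticity. On average, and for slow stimuli, it is the gradient descent of a distance between the vector fields of the network and of the stimulus. To prove this, GW split the STDP window into even and odd parts and factor each part in the Fourier domain. They quote general theorems for averaging and for convergence. The cost was later extended to noisy networks [Galtier et al., 2014], but I know of no other proof of the result on STDP.

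In neuroscience, the link between STDP and time derivatives is well established. For slowly varying rates it appears as an approximation in [Roberts, 1999] and [Xie and Seung, 2000]. Conversely, multiplying a presynaptic signal by the derivative of a postsynaptic one produces an STDP window [Porr et al., 2004; Schmiedt et al., 2010; Bengio et al., 2015]. Describing exponential windows by traces that obey first-order equations is also standard [Morrison et al., 2008]. Close to the present approach, [O'Connor et al., 2017] observe that an STDP rule and a product of filtered signals can differ at each instant and still accumulate the same update.

In dynamical systems, studying a slow periodic equation through its map over one period is a classical method. See [Sanders and Verhulst, 1985] for averaging in general and [Kokotovic et al., 1985] for slowly adapting linear systems.

The contribution of this note is to reduce the theorem of GW to these elementary ideas. Once each signal is expressed through its own trace, the STDP term becomes the desired term plus a total derivative. This one-line identity replaces the Fourier analysis of the window.

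Sections 2 and 3 recall the two learning rules of GW. Section 4 contains the proof. Section 5 compares the result with the original statement, two points of which cannot be read literally.

## 2 The theoretical learning rule

### 2.1 Set-up

The input $u(t)\in\mathbb R^n$ is a $\tau$-periodic solution of $\dot u=\xi(u)$, with $\xi$ smooth. Without input, the network obeys $\dot v=-lv+WS(v)$, where $l>0$ and $W\in\mathbb R^{n\times n}$. The entry-wise sigmoid $S$ is taken of class $C^2$. Lipschitz sigmoids are covered at the end of section 4.2.

A prime denotes transposition, and $|\cdot|$ is the Euclidean or Frobenius norm. For a $\tau$-periodic function $a$, put
$$\langle a\rangle=\frac1\tau\int_0^\tau a(t)\,dt,\qquad \|a\|=\langle|a|^2\rangle^{1/2}.$$
We will often use that the derivative of a periodic function has mean zero.

### 2.2 Gradient descent

The cost of GW is the convex quadratic function
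$$H_u(W)=\frac12\int_0^\tau\big|-lu+WS(u)-\xi(u)\big|^2dt .$$
Its gradient satisfies $-\tau^{-1}\nabla H_u(W)=B_u-WC_u$, where
$$B_u=\langle(\dot u+lu)S(u)'\rangle,\qquad C_u=\langle S(u)S(u)'\rangle .$$
The theoretical rule, run at rate $\epsilon/\tau$ from an arbitrary matrix $W_0$, is therefore
$$\dot G=\epsilon\,(B_u-GC_u),\qquad G(0)=W_0. \tag{1}$$

## 3 The biological learning rule

### 3.1 Traces

For $c>0$, let $g_c(t)=ce^{-ct}\mathbf 1_{t\ge0}$. If $a$ is continuous and bounded in the past, its *trace* at rate $c$ is $A=a*g_c$. Differentiating $A(t)=\int_{-\infty}^t ce^{-c(t-s)}a(s)\,ds$ gives
$$a=A+\dot A/c. \tag{2}$$
The trace is the only solution of (2) that is bounded in the past, since two solutions differ by a multiple of $e^{-ct}$.

As $g_c$ is a probability density, $A$ stays in every closed convex set containing the values of $a$. If $a$ is periodic, then so is $A$, and $\|A\|\le\|a\|$. If $a$ is also $C^1$, then $\dot A$ is the trace of $\dot a$.

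### 3.2 The coupled system

In matrix form, the online system of GW is
$$\begin{aligned}
\dot v&=-lv+WS(v)+u, & \bar v&=lv-\big(WS(v)\big)*g_l,\\
\dot W&=\epsilon\Big(\delta[\bar v,S(\bar v)]-WS(\bar v)S(\bar v)'\Big).
\end{aligned} \tag{3}$$
The last term is homeostatic. The STDP term, with $\gamma>0$, is
$$\delta[x,y]=\frac{\gamma+l}{2}\,x\,(y*g_\gamma)'-\frac{\gamma-l}{2}\,(x*g_\gamma)\,y'. \tag{4}$$
As in GW, convolutions extend over the whole past. Thus the equation for $v$ holds at all times, with $v$ bounded in the past. Learning starts at $t=0$, and $W=W_0$ until then. Other initializations are treated in section 4.3.

## 4 From the biological rule to the gradient descent

Throughout, we write
$$x=u*g_l,\qquad y=S(x),\qquad X=x*g_\gamma,\qquad Y=y*g_\gamma .$$
These four signals are $\tau$-periodic and do not depend on $v$, $W$ or $\epsilon$.

### 4.1 Three elementary steps

#### 4.1.1 $\bar v$ is the trace of the input

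The network equation reads $WS(v)+u=lv+\dot v$. This is (2) with $A=lv$ and $c=l$. Hence $lv=(WS(v)+u)*g_l$, that is, $\bar v=x$. The connectivity therefore solves a linear equation with periodic coefficients:
$$\dot W=\epsilon\big(\delta[x,y]-Wyy'\big). \tag{5}$$

#### 4.1.2 Averaging one period at a time

**Lemma.** *Let $z(t)\in\mathbb R^n$ and $b(t)\in\mathbb R^{n\times n}$ be continuous and $\tau$-periodic. Suppose that the rows of $b(t)$ lie in the span $E$ of the values of $z$. Put $B=\langle b\rangle$ and $C=\langle zz'\rangle$, and let*
$$\dot W=\epsilon(b-Wzz'),\qquad \dot{\bar W}=\epsilon(B-\bar WC),\qquad W(0)=\bar W(0)=W_0 .$$
*Then $\bar W$ converges exponentially to an equilibrium. For small $\epsilon$, the solution $W$ converges to a $\tau$-periodic solution, and $\sup_{t\ge0}|W(t)-\bar W(t)|=O(\epsilon)$.*

*Proof.* The symmetric matrix $C$ maps $E$ into itself. It is positive definite there, because $p'Cp=\langle(p'z)^2\rangle$. Let $\lambda>0$ be a lower bound for its eigenvalues on $E$, and let $\mathcal M$ be the space of matrices with rows in $E$. Both right-hand sides belong to $\mathcal M$, so both equations preserve $W_0+\mathcal M$.

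The velocity $\dot{\bar W}(t)=\epsilon(B-W_0C)e^{-\epsilon tC}$ has norm at most $\epsilon|B-W_0C|e^{-\epsilon\lambda t}$. Hence $\bar W$ converges exponentially to an equilibrium, and it is bounded independently of $\epsilon$.

Let $\Phi$ and $\bar\Phi$ be the affine maps that advance the two equations from time $0$ to time $\tau$. During that time, a solution starting at $V$ moves by $O(\epsilon)(1+|V|)$. Integrating the equations then shows that both maps have the form
$$V\longmapsto V+\epsilon\tau(B-VC)+O(\epsilon^2)(1+|V|).$$
The remainders are affine, so their linear parts are $O(\epsilon^2)$. For small $\epsilon$, the map $\Phi$ is thus a contraction of $W_0+\mathcal M$ with ratio at most $1-\epsilon\tau\lambda/2$. Its fixed point gives a periodic solution that attracts $W$.

Moreover, $\Phi-\bar\Phi=O(\epsilon^2)$ along the bounded trajectory $\bar W$. The errors $e_k=|W(k\tau)-\bar W(k\tau)|$ therefore satisfy
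$$e_0=0,\qquad e_{k+1}\le(1-\epsilon\tau\lambda/2)\,e_k+O(\epsilon^2).$$
Summing the geometric series gives $e_k=O(\epsilon)$, uniformly in $k$. Within each period, both solutions then move by only $O(\epsilon)$. ∎

#### 4.1.3 STDP and the product rule

By (2), $x=X+\dot X/\gamma$ and $y=Y+\dot Y/\gamma$. Substitute these into (4), and put $\kappa=(\gamma-l)/(2\gamma)$:
$$\boxed{\;\delta[x,y]=lXY'+(1-\kappa)\dot XY'-\kappa X\dot Y'=(\dot X+lX)Y'-\kappa\,\frac{d}{dt}(XY').\;} \tag{6}$$
The last term has mean zero.

### 4.2 Main result

Define the averaged rule, with $\bar W(0)=W_0$, by
$$\dot{\bar W}=\epsilon(B-\bar WC),\qquad B=\langle(\dot X+lX)Y'\rangle,\qquad C=\langle yy'\rangle . \tag{7}$$
Here $\dot X=\xi(u)*g_l*g_\gamma$. Up to the unit of time, (7) is the equation of section 4.2 of GW, with one correction explained in section 5. GW call the input slow when $u*g_l*g_\gamma\simeq u$, so we measure slowness by
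$$\eta=\|u*g_l*g_\gamma-u\|=\|X-u\|.$$

**Theorem.** *Let $W$, $\bar W$ and $G$ follow the biological rule (3), the averaged rule (7) and the gradient descent (1), respectively.*

*(a) For every input, slow or not, there are $K,\epsilon_0>0$ such that $|W(t)-\bar W(t)|\le K\epsilon$ for all $t\ge0$ and $0<\epsilon\le\epsilon_0$.*

*(b) The averaged rule is the gradient descent of $H_u$ up to the errors*
$$|B-B_u|\le M\big(\eta\|\dot u\|+l\eta^2\big),\qquad |C-C_u|\le M\eta^2,$$
*where $M$ depends only on $n$, $S$ and $\max|u|$.*

*(c) Let $\mu\ge0$ be the smallest eigenvalue of $C$, with $1/0=\infty$. For $t\ge0$ and $0<\epsilon\le\epsilon_0$,*
$$|W(t)-G(t)|\le K\epsilon+M\Big(\eta\|\dot u\|+\big(l+\sup|G|\big)\eta^2\Big)\min(\epsilon t,1/\mu).$$

*Proof of (a).* The rows of $\delta[x,y]$ are combinations of $y'$ and $Y'$, so they lie in the span of the values of $y$. By (6), $\langle\delta[x,y]\rangle=B$. Apply the Lemma to (5).

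*Proof of (b).* The matrices $B,C$ become $B_u,C_u$ when $X$ is replaced by $u$, and $y,Y$ by $S(u)$. We estimate the cost of these replacements.

Let $a$ be periodic, with trace $A=a*g_c$. By (2), $(a-A)'A$ is a derivative, so $\langle a'A\rangle=\|A\|^2$. Consequently
$$\|a-A\|^2=\|a\|^2-\langle a'A\rangle=\frac12\int_0^\infty g_c(s)\,\|a-a(\cdot-s)\|^2\,ds. \tag{8}$$
The same fact for $a=\dot x$ gives $l\gamma\langle(u-x)'(x-X)\rangle=\langle\dot x'\dot X\rangle\ge0$. Hence $\|u-x\|$ and $\|x-X\|$ are both at most $\eta$. Let $L$ be a Lipschitz constant of $S$ on the ball of radius $\max|u|$. By (8), $\|y-Y\|\le L\|x-X\|\le L\eta$, and so $\|Y-S(u)\|\le2L\eta$.

For the term containing a derivative, integrate by parts and use $\|\dot X\|\le\|\dot u\|$:
$$\big|\langle\dot XY'-\dot uS(u)'\rangle\big|=\Big|\big\langle\dot X\,(Y-S(u))'\big\rangle-\big\langle(X-u)\tfrac{d}{dt}S(u)'\big\rangle\Big|\le3L\eta\|\dot u\| .$$

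For the other terms, let $F$ be of class $C^2$. In the Taylor expansion of $F(a)$ at $A$, the linear term $DF(A)(a-A)=c^{-1}\frac{d}{dt}F(A)$ has mean zero. Therefore
$$|\langle F(a)-F(A)\rangle|\le\tfrac12\sup|D^2F|\;\|a-A\|^2, \tag{9}$$
where the supremum is over the convex hull of the values of $a$. We apply this three times:

- With $a=u$, $A=x$ and $F(p)=S(p)S(p)'$, it gives $C_u-C=O(\eta^2)$.
- With $a=u$, $A=x$ and $F(p)=pS(p)'$, it gives $\langle uS(u)'-xy'\rangle=O(\eta^2)$.
- With $a=(x,y)$, $A=(X,Y)$ and $F(p,q)=pq'$, it gives $\langle xy'-XY'\rangle=O(\eta^2)$.

The constants depend only on $n$, $S$ and $\max|u|$, which proves (b).

*Proof of (c).* Subtracting (1) from (7) and solving gives
$$\bar W(t)-G(t)=\epsilon\int_0^t\big[B-B_u-G(s)(C-C_u)\big]e^{-\epsilon(t-s)C}\,ds .$$
Since $\epsilon\int_0^te^{-\epsilon\mu s}ds\le\min(\epsilon t,1/\mu)$, the claim follows from (a) and (b). ∎

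To see the size of the errors, take $u(t)=U(\omega t)$ for a fixed periodic $U$, and let $\omega\to0$. By (2), $\eta\le(1/l+1/\gamma)\|\dot u\|=O(\omega)$, so the errors in (b) are $O(\omega^2)$. This is one order below the term $\langle\dot uS(u)'\rangle$, which is proportional to $\omega$ and carries the dynamics to be learned.

If $S$ is only Lipschitz, the Cauchy–Schwarz inequality replaces (9). The theorem then holds with $\eta$ in place of $\eta^2$.

### 4.3 Stability

**Corollary.** *For every $W_0$ and every input, slow or not:*

1. *The theoretical rule converges exponentially to a global minimizer of $H_u$. The limit is $B_uC_u^{-1}$ if $C_u$ is invertible, and depends on $W_0$ otherwise.*
2. *The averaged rule converges exponentially to an equilibrium, which is $BC^{-1}$ if $C$ is invertible.*
3. *For small $\epsilon$, the biological rule converges to a periodic solution lying within $O(\epsilon)$ of that equilibrium.*

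*Proof.* Items 2 and 3 come from the application of the Lemma in (a). For item 1, apply it with $z=S(u)$ and $b=(\dot u+lu)S(u)'$. The limit is a critical point of the convex function $H_u$, hence a global minimizer. If $C_up=0$, then $S(u)'p\equiv0$, so $G(t)p=W_0p$ for all $t$. ∎

Parts (a) and (c) of the theorem persist, with a larger $K$, if the activity and the traces start at $t=0$ from arbitrary values. Indeed, $\bar v$ still solves $\bar v+\dot{\bar v}/l=u$, so the signals in (5) change by exponentially decaying terms that do not depend on $\epsilon$. Since $W$ is bounded, the resulting change $D$ in the connectivity obeys
$$\dot D=-\epsilon DS(\bar v)S(\bar v)'+\epsilon r,\qquad D(0)=0,\qquad \int_0^\infty|r|\,dt=O(1).$$
The first term cannot increase $|D|$, so $|D|=O(\epsilon)$ at all times.

## 5 Discussion and conclusion

The Fourier computations of GW are replaced by section 4.1.1 and the single line (6). The Lemma replaces both of the theorems they quote, and it needs no invertibility assumption. The estimates in (b) and (c) quantify the passage to slow inputs, which GW state without an error bound. Item 3 of the corollary also proves boundedness for fast inputs, which GW report from simulations.

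Two points of the original statement need care. Both can be seen with $n=2$, $S=\tanh$ and $u=(\cos t,\sin t)$. In this case $x$ runs along the circle of radius $l/\sqrt{1+l^2}<1$.

First, GW print $\xi(u*g_l)$ where (7) has $\xi(u)*g_l$. The latter is what their own identities give. The two agree for affine $\xi$, and by (8) they differ by $O(\eta)$ in general. The printed form cannot be exact, however. In the example, $\xi$ can be set equal to $0$ or to $S$ on the smaller circle without affecting $u$ or the learning. The printed term then averages to $0$ in one case and to $\langle YY'\rangle\ne0$ in the other.

Second, convergence to a point holds for the averaged rule, and in general only up to $O(\epsilon)$ for the online rule. In the example, whenever $y_2=0$ we have $\dot W_{12}=\epsilon\frac{\gamma+l}{2}x_1Y_2$, whatever $W$ is. At such times $x_1\neq0$. Also $Y_2\ne0$, because the past half-periods contribute a nonzero geometric series of ratio $-e^{-\gamma\pi}$. Equation (5) thus has no constant solution, and the periodic limit in the corollary cannot be replaced by a point.

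Finally, (6) explains the form of the rule. The difference between the potentiation and depression coefficients in (4) is $l$, which supplies the leak term of the gradient. Their sum is $\gamma$, which supplies the derivative with coefficient one. What remains is a total derivative and cancels over each period.
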